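# Matrices with rows lexicographically ordered along a poset

Claude

*Autonomous unpublished manuscript*

**Abstract**

The convex hull of the bounded integer matrices whose rows form a lexicographic chain has a compact extended formulation. We ask for which partial orders on the rows this remains true, and show that the answer depends on the number $\tau$ of connected convex subsets of the poset. With $m$ rows and $n$ columns there is always an extended formulation of size $\mathcal O(\tau^3 n\log m)$, and if $n\ge 2m^3$, then every extended formulation has size at least $\tau^{1/131}$. Both statements hold for every positive bound on the entries.

## 1 Introduction

Suppose that an optimization model selects $m$ plans $x_1,\dots,x_m\in\{0,\dots,u\}^n$, stored as the rows of a matrix $x=[x_i^t]$. We write $x_i\prec x_j$ if the two rows differ and $x_i$ is smaller in the first column where they do. Such comparisons are a standard way to remove symmetry. If every permutation of the plans is a symmetry, one sorts the rows. For a smaller group, one can impose only a partial order: when the plans are pairwise distinct, [15] handles any group with at most $m-1$ comparisons. A cyclic schedule, for instance, calls for $x_1\prec x_j$ for all $j>1$ and nothing else.

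For a poset $P$ with $m\ge2$ elements and an integer $u\ge1$, let
$$L^u_{P,n}:=\{x\in\{0,\dots,u\}^{P\times n}:\ x_i\prec x_j\text{ whenever }i<j\text{ in }P\}.$$
Let $\bar L^u_{P,n}$ be the version in which ties $x_i=x_j$ are allowed. For a finite set $X$, we denote by $\operatorname{xc}(X)$ the least number of inequalities in an extended formulation of $\operatorname{conv}(X)$. Logarithms are in base 2.

When $P$ is a chain and $u=1$, we are in the setting of the full orbitope of [8], for which [12] and [7] give formulations of size $\mathcal O(m^3n)$. Chains with arbitrary $u$ are treated by Angulo [2], whose work is our starting point. The sizes obtained there are $\mathcal O(m^3n)$ for $u\ge m-1$ and $\mathcal O(um^3n)$ otherwise.

When $n=1$ and $P$ is arbitrary, $\operatorname{conv}(\bar L^u_{P,1})$ is a dilate of the order polytope of [16] and has $\mathcal O(m^2)$ facets. Compact formulations thus exist if the order is total or if there is a single column. Hardness is known when rows and columns are sorted simultaneously [10], but we are not aware of earlier work on the convex hull for partially ordered rows with several columns.

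We determine which posets admit compact formulations. For $S\subseteq P$, let ${\downarrow}S$ and ${\uparrow}S$ be the ideal and the filter generated by $S$. The set $S$ is *convex* if $S={\downarrow}S\cap{\uparrow}S$, and *connected* if it is nonempty and its comparability graph is connected. Following [6], where they index the facets of poset associahedra, we call connected convex sets *tubes*. Let $\tau(P)$ be their number, so that $\tau(P)\ge m$. Theorems 4 and 13 give
$$\tau(P)^{1/131}\ \le\ \operatorname{xc}(L^u_{P,n})\ \le\ \mathcal O\big(\tau(P)^3\,n\log m\big),$$
where the upper bound holds for all $n$ and the lower bound for $n\ge2m^3$. Consequently, for any $u$, **a class of posets has formulations of size polynomial in $m$ and $n$ if and only if its members have polynomially many tubes.**

Posets of bounded width have compact formulations. So does the fence $1<2>3<4>\cdots$, although it has exponentially many ideals. For $n=2m^3$, the product of two chains of equal length has extension complexity $2^{\Theta(\sqrt m)}$. For the same $n$, the *claw*, which consists of a least element and $m-1$ incomparable elements, has extension complexity $2^{\Theta(m)}$. Linear optimization is also NP-hard for claws. Thus putting the smallest row first is much harder than sorting all the rows.

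**Remark 1.** *The lower bound needs some assumption on $n$. The indicators of $x_i\succeq a$, for $i\in P$ and $a\in\{0,\dots,u\}^n$, range over the vertices of a face of an order polytope, which gives a formulation of size $\mathcal O(m^2(u+1)^n)$. We have not optimized the threshold $2m^3$ or the exponents.*

We use three external results.

- The first is the theorem of [13]. Represent a dynamic program by an acyclic hypergraph, where a hyperarc $(\Delta,s)$ obtains state $s$ from the set of states $\Delta$. Suppose the states can be tagged with nonempty sets so that the tags in $\Delta$ are pairwise disjoint subsets of the tag of $s$. Then the nonnegative hyperarc flows that deliver one unit to the final state, and are conserved elsewhere, form the convex hull of the solutions of the dynamic program.
- The second concerns $C_d:=\{bb^\top: b\in\{0,1\}^d\}$, whose convex hull is the correlation polytope. Sharpening [5], it is shown in [9] that $\operatorname{xc}(C_d)\ge1.5^d$ for $d\ge1$.
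- The third is [4, Theorem 1], which extends [11]. A connected graph with at least two vertices, $s$ of which have degree different from 2, has a spanning tree with at least $(s-2)/4+2$ leaves.

## 2 Properties of vertices and faces

The shifting argument of [2, Proposition 2] does not need the order to be total.

**Proposition 2.** *Let $T\subseteq P$ and $1\le q\le u+1$. Let $x$ be a vertex of the convex hull of the matrices in $L^u_{T,n}$ whose first column has entries less than $q$. Then every entry of the first column of $x$ is less than $m$ or at least $q-m$.*

*Proof.* Split the set of values in the first column into maximal runs of consecutive integers. If a run contains neither $0$ nor $q-1$, then shifting all entries in that run by $1$, or by $-1$, preserves all comparisons. This makes $x$ the midpoint of two feasible matrices. Hence every run contains $0$ or $q-1$, and a run has at most $m$ values. $\square$

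A *face* of a finite set $X$ is the zero set in $X$ of an affine function that is nonnegative on $X$. A face of a face is a face. We write $Y\unlhd X$ if an affine map sends a face of $X$ onto $Y$. This relation is transitive and implies $\operatorname{xc}(Y)\le\operatorname{xc}(X)$. Fixing a matrix entry to $0$ or to $u$ always defines a face.

Let $W\subseteq P$ be convex, and choose pairwise disjoint connected subsets of $W$, called *blocks*. Take the smallest preorder on $W$ that contains the order of $P$ and makes the elements of each block equivalent. The poset $Q$ of its equivalence classes is a *minor* of $P$. The ideals and filters of $Q$ correspond to those of $W$ that split no block.

**Proposition 3.** *The following hold:*

*(i) $\bar L^u_{P,n}\unlhd\bar L^u_{P,n+1}$;*

*(ii) $\bar L^u_{P,n}\unlhd L^u_{P,n+\lceil\log m\rceil}$;*

*(iii) $\bar L^u_{Q,n}\unlhd\bar L^u_{P,n+2}$ for every minor $Q$ of $P$.*

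*Proof.* For (i), fix the last column to zero.

For (ii), number the rows from $0$ to $m-1$ along a linear extension. Fix the last $\lceil\log m\rceil$ entries of each row to $u$ times the binary digits of its number. These entries break every tie in the required direction.

For (iii), fix the first two columns to $u$ times the indicator vectors of the filters $P\setminus{\downarrow}W$ and ${\uparrow}W$. By convexity, the rows beginning with $(0,u)$ are exactly those in $W$. Fix all remaining entries outside $W$ to zero. Every constraint involving a row outside $W$ is now satisfied, so this face is a copy of $\bar L^u_{W,n}$.

If $i<j$ lie in the same block, then $x_j^t-x_i^t\ge0$ holds whenever rows $i$ and $j$ agree before column $t$. We can therefore impose $x_i=x_j$ one column at a time, passing to a face at each step. Since blocks are connected, the result is a copy of $\bar L^u_{Q,n}$. $\square$

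## 3 A formulation for every poset

This section proves the upper bound.

**Theorem 4.** *For all $P$, $u$ and $n$, the polytope $\operatorname{conv}(L^u_{P,n})$ has an extended formulation with $\mathcal O(\tau(P)^3\,n\log\min\{u+1,m\})$ variables and constraints.*

The set $L^u_{P,n}$ is a product over the components of $P$. We may thus assume that $P$ is connected and that $L^u_{P,n}\neq\varnothing$.

Fix an objective $c$. As in [2], we optimize over submatrices, with tubes in place of intervals. For a tube $T$, let $\gamma_T^{q,t}$ be the minimum cost of a feasible submatrix with rows $T$ and columns $t,\dots,n$ whose first column has entries less than $q$. We want $\gamma_P^{u+1,1}$. For $q=1$,
$$\gamma_T^{1,t}=\gamma_T^{u+1,t+1}\quad(t<n),\qquad \gamma_T^{1,n}=\begin{cases}0&\text{if }|T|=1\\+\infty&\text{otherwise.}\end{cases}\tag{1}$$

Now fix $t$ and $q\ge2$, and put $q^-:=\min\{\lfloor q/2\rfloor,m\}$ and $q^+:=\min\{\lceil q/2\rceil,m\}$. Call a value *low* if it is less than $q^-$, and *high* if it is at least $q-q^+$. The optimal costs of a tube $C$ whose first column is entirely low, or entirely high, are respectively
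$$\alpha_C:=\gamma_C^{q^-,t},\qquad \beta_C:=\gamma_C^{q^+,t}+(q-q^+)\sum_{i\in C}c_i^t .$$

The rows with a low entry form an ideal. A tube can have far more than $\tau(P)$ ideals, so we choose this ideal one component at a time.

For tubes $R\subseteq T$, call an ideal $I$ of $R$ *admissible for $(T,R)$* if no element of $I$ is above an element of $T\setminus R$, and no element of $R\setminus I$ is below an element of $T\setminus R$. Its cost is the sum of $\alpha_C$ over the components of $I$ plus the sum of $\beta_C$ over the components of $R\setminus I$. All these components are tubes. Let $\delta^{q,t}_{T,R}$ be the least cost of an admissible ideal.

Choose an element $\rho(R)$ in every tube $R$, and consider the equations
$$\gamma_T^{q,t}=\delta^{q,t}_{T,T},\tag{2}$$
$$\delta^{q,t}_{T,R}=\min\Big\{\min_{C\in\mathcal A}\Big\{\alpha_C+\sum_{R'}\delta^{q,t}_{T,R'}\Big\},\ \min_{C\in\mathcal B}\Big\{\beta_C+\sum_{R'}\delta^{q,t}_{T,R'}\Big\}\Big\}.\tag{3}$$
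Here $R'$ runs over the components of $R\setminus C$, and:

- $\mathcal A$ consists of the connected ideals of $R$ that contain $\rho(R)$ and have no element above an element of $T\setminus R$;
- $\mathcal B$ consists of the connected filters of $R$ that contain $\rho(R)$ and have no element below an element of $T\setminus R$.

**Proposition 5.** *The values $\gamma$ and $\delta$ satisfy (2) and (3).*

*Proof.* If $q\le2m$, every value is low or high. Otherwise, Proposition 2 shows that an optimal vertex uses only low and high values in its first column. Once the ideal $I$ of low rows is fixed, all constraints between $I$ and $T\setminus I$ hold, and the problem separates over the components of these two sets. Every ideal is admissible for $(T,T)$, so (2) follows.

For (3), let $I$ be admissible for $(T,R)$ with $\rho(R)\in I$. The component $C$ of $I$ containing $\rho(R)$ belongs to $\mathcal A$. Let $R'$ be a component of $R\setminus C$. Any element of $R\setminus R'$ that is comparable with an element of $R'$ lies in $C$. No element of $I\cap R'$ is above an element of $C$, because $C$ is a component of $I$. No element of $R'$ is below an element of $C$, because $C$ is an ideal of $R$. Hence $I\cap R'$ is admissible for $(T,R')$.

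Conversely, take $C\in\mathcal A$ and an ideal $I_{R'}$ admissible for each $(T,R')$. Their union $I$ is an ideal of $R$, and it is admissible for $(T,R)$. Since $C\subseteq T\setminus R'$, no element of $I_{R'}$ is above an element of $C$. Thus $C$ is a component of $I$.

In both directions, the cost of $I$ is $\alpha_C$ plus the costs of the ideals $I\cap R'$. This gives the first inner minimum. The case $\rho(R)\notin I$ is dual and gives the second. $\square$

*Proof of Theorem 4.* Start from $q=u+1$ and repeatedly pass to $q^-$ and $q^+$. After the first step the values are at most $\min\{u,m\}$, and each step produces at most two consecutive integers. So only $\mathcal O(\log\min\{u+1,m\})$ values of $q$ occur.

Introduce one hyperarc for each alternative in (1)–(3). There are $\mathcal O(\tau(P)^3)$ of them for each pair $(q,t)$. Delete the states of value $+\infty$, which do not depend on $c$, together with the hyperarcs using them. The hypergraph is acyclic, since each step increases $t$, decreases $q$, moves from $\gamma$ to $\delta$, or shrinks $R$. Tagging $\gamma_T^{q,t}$ with $T$ and $\delta_{T,R}^{q,t}$ with $R$ satisfies the condition of [13].

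Map a flow $y$ to the matrix with $x_i^t=\sum_e(q-q^+)y_e$. Here $e$ runs over the hyperarcs of column $t$ that choose some $C\in\mathcal B$ containing $i$, and $q$ is the parameter of $e$. The cost of $y$ equals $c\cdot x$. Hence every linear function has the same minimum over the image of the flow polytope as over $L^u_{P,n}$, and the image is $\operatorname{conv}(L^u_{P,n})$. $\square$

**Remark 6.** *The tubes can be listed in time $\mathcal O(m\tau(P))$ [3]. Thus (1)–(3) solve the optimization problem in time polynomial in $\tau(P)$ and the input size.*

## 4 The case of a least element

Let $\lambda(P)$ be the largest number of nonempty ideals in a minor of $P$ that has a least or a greatest element. A poset has as many nonempty ideals as nonempty filters, so $\lambda(P)$ does not change when the order is reversed.

**Theorem 7.** *If $n\ge2m^3$, then $C_d\unlhd L^u_{P,n}$ for some $d$ with $2^d\ge\lambda(P)/(2m^2)$. In particular,*
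$$\operatorname{xc}(L^u_{P,n})\ge\left(\frac{\lambda(P)}{2m^2}\right)^{\log 1.5}.$$

The idea is that the set of rows still tied with the least row acts as a memory, which later columns can read.

**Example 1.** *Let $u=1$ and consider rows $r,a,b$ with $r<a$ and $r<b$, allowing ties. Impose $x_b^1=x_r^1$, $x_a^1=x_b^2=1$ and $x_a^2=0$. On this face $x_r^1+x_r^2\le1$, and equality leaves two possibilities for the first two columns:*
$$\begin{bmatrix}1&0\\1&0\\1&1\end{bmatrix},\qquad\begin{bmatrix}0&1\\1&0\\0&1\end{bmatrix}.$$
*Row $r$ is tied with $a$ in the first and with $b$ in the second. In both cases the next column $y$ satisfies $y_a+y_b\ge y_r$, and equality forces $y_a=x_r^1y_r$. A product of two entries has become a coordinate.*

We now do this with all ideals of a given size. Let $Q$ be a poset with least element $r$ and at most $m$ elements, and let $\mathcal I_s$ be the family of its ideals of size $s\ge1$. For $x\in\bar L^u_{Q,t}$, the set $T(x):=\{i:x_i=x_r\}$ is an ideal. Let $v=v(x)$ be its indicator vector. A function on a face is *affine* if it is the restriction of an affine function of the matrix entries.

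We say that a face $\Phi$ of $\bar L^u_{Q,t}$ *stores* a family $\mathcal F$ if:

- $\{T(x):x\in\Phi\}=\mathcal F$;
- for each $x\in\Phi$, the rows outside $T(x)$ are pairwise distinct;
- $v$ is affine on $\Phi$.

The feasible extensions of the matrices in $\Phi$ by one column form a face of $\bar L^u_{Q,t+1}$. A column $y$ can be appended to $x\in\Phi$ exactly when it is order-preserving on $T(x)$. In particular,
$$y_i\ge y_rv_i\qquad\text{for all }i\in Q.\tag{4}$$

**Proposition 8.** *Let $s\ge2$ and $a\in Q\setminus\{r\}$. If a face of $\bar L^u_{Q,t}$ stores $\mathcal F\subseteq\mathcal I_s\cup\mathcal I_{s-1}$, then a face of $\bar L^u_{Q,t+3}$ stores*
$$\mathcal F\cup\{T\setminus\{a\}:\ T\in\mathcal F\cap\mathcal I_s,\ a\text{ is a maximal element of }T\}.$$

*Proof.* Write $T=T(x)$. The function $\sigma:=s-|T|\in\{0,1\}$ is affine. We append three columns $y,z,w$, passing to a face after each one.

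*Column $y$.* By (4),
$$\sum_i y_i-\Big(s-\frac12\Big)y_r+\frac u2\sigma\ \ge\ \Big(\frac12-\sigma\Big)y_r+\frac u2\sigma\ \ge\ 0 .$$
The left-hand side vanishes exactly when $y=u\sigma v$. On this face, $T$ is unchanged and $\sigma v_a=y_a/u$ is affine.

*Column $z$.* Fix $z_a=u$. Since $|T\setminus\{a\}|=s-\sigma-v_a$, (4) gives
$$\sum_{i\ne a}z_i-(s-1)z_r+u\sigma v_a\ \ge\ (1-\sigma-v_a)z_r+u\sigma v_a\ \ge\ 0 .$$
The left-hand side is affine, and we pass to the face where it vanishes. There, $z_i=z_rv_i$ for all $i\ne a$, and the feasible values of $z_r$ are exactly those in the table below. Row $a$ leaves the tied set if $a\in T$ and $z_r<u$, and no other row leaves it. Let $v'$ be the indicator vector of the new tied set, and define the affine function
$$g:=v_a-(u-z_r)+u(1-\sigma-v_a+\sigma v_a).$$

| $(\sigma,v_a)$ | feasible $z_r$ | $v'_a$ | $g$ | $v'_a=g$ |
|---|---|---|---|---|
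| $(0,0)$ | $0$ | $0$ | $0$ | always |
| $(1,1)$ | $u$ | $1$ | $1$ | always |
| $(1,0)$ | any | $0$ | $z_r-u$ | iff $z_r=u$ |
| $(0,1)$ | any if $a$ is maximal in $T$, otherwise $u$ | $1$ if $z_r=u$, otherwise $0$ | $1+z_r-u$ | iff $z_r\ge u-1$ |

In every case $v_a'\ge g$.

*Column $w$.* Fix $w_i=u$ for all $i\neq a$. By (4), $w_a/u\ge v'_a\ge g$. On the face $w_a/u=g$, we have $v_a'=w_a/u$, so $v'$ is affine. This column does not change the tied set.

The matrices that remain correspond to the equality cases in the table. Every $T\in\mathcal F$ can be kept unchanged. The only other outcome occurs in the last line with $z_r=u-1$, where a maximal element $a$ is removed from an ideal of size $s$. Row $a$ then differs from all other rows, as required. $\square$

To read the memory we use linear maps over $\mathbb F_2$. The next statement and its doubling argument are known from linear hashing; see [1]. We include the proof for completeness.

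**Proposition 9.** *For every nonempty $V\subseteq\mathbb F_2^m$, there is a linear map $h:\mathbb F_2^m\to\mathbb F_2^d$ with $h(V)=\mathbb F_2^d$ and $2^d\ge|V|/(2m)$.*

*Proof.* If the complement of a set $X$ has density $\varepsilon$, then for uniformly random $a$, the complement of $X\cup(X+a)$ has expected density $\varepsilon^2$. Put $\theta:=|V|/2^m$, and let $j\ge0$ be least with $2^j\theta\ge m$. Doubling $j$ times gives a subspace $H$ of dimension at most $j$ such that the complement of $V+H$ has density at most
$$(1-\theta)^{2^j}\le\exp(-m)<2^{-m}.$$
Thus $V+H=\mathbb F_2^m$. Let $h$ be the quotient map by $H$. Since $2^j<2m/\theta$, we have $2^d\ge2^{m-j}\ge|V|/(2m)$. $\square$

*Proof of Theorem 7.* Let $Q$ be a minor attaining $\lambda(P)$. Replacing each entry $x_i^t$ by $u-x_i^t$ reverses the order, so we may assume that $Q$ has a least element $r$.

The matrix with no columns stores $\{Q\}=\mathcal I_{|Q|}$. Given a face storing $\mathcal I_s$ with $s\ge2$, apply Proposition 8 once for each $a\ne r$. Every ideal of size $s-1$ extends to one of size $s$, so the resulting face stores $\mathcal I_s\cup\mathcal I_{s-1}$. Its face $|T|=s-1$ stores $\mathcal I_{s-1}$. Hence every $\mathcal I_s$ can be stored with at most $3(m-1)^2$ columns.

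Choose $s$ with $|\mathcal I_s|\ge\lambda(P)/m$ and a face storing $\mathcal I_s$. Let $V$ be the set of indicator vectors of these ideals, padded with zeros to length $m$, and take $h$ and $d$ from Proposition 9. Then $2^d\ge\lambda(P)/(2m^2)$. Moreover $d\le m-1$, because $v_r=1$ on $V$.

For each further column $y$, (4) gives $\sum_iy_i\ge sy_r$, and we impose equality. Then $y=y_rv$, the tied set is unchanged, and $y_r$ is arbitrary. Each such column therefore provides a free variable $\xi:=y_r/u\in\{0,1/u,\dots,1\}$ for which all products $\xi v_i$ are affine.

First use one column for each $j\in Q$, and set the affine function
$$v_j+\xi-2\xi v_j=|v_j-\xi|$$
to zero. This forces $\xi=v_j$, so all products $v_iv_j$ become affine.

Next let $f\in\{0,\dots,m\}$ be the integer sum of some coordinates of $v$. Use $m$ new columns, with variables $\xi_1,\dots,\xi_m$. The function
$$f^2-\sum_{b=1}^m(2f-2b+1)\xi_b=\sum_{b\le f}(2f-2b+1)(1-\xi_b)+\sum_{b>f}(2b-2f-1)\xi_b$$
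is affine and nonnegative. It vanishes exactly when $\xi_b=1$ for $b\le f$ and $\xi_b=0$ for $b>f$. On this face, $f\bmod2=\sum_b(-1)^{b-1}\xi_b$ is affine.

Apply this to the $\binom{d+1}2$ parities $h_i(v)$ and $h_i(v)\oplus h_j(v)$ with $i<j$. Since $2h_ih_j=h_i+h_j-(h_i\oplus h_j)$, the real matrix $h(v)h(v)^\top$ is affine on the final face. Every $v\in V$ still occurs on that face, so its image is $C_d$.

Including the columns required by Proposition 3, we have used at most
$$3(m-1)^2+m+m\binom m2+2+\lceil\log m\rceil\le2m^3$$
columns. Hence $C_d\unlhd L^u_{P,n}$. The bound on $\operatorname{xc}$ follows from [9], and is trivial if $d=0$. $\square$

**Corollary 10.** *For every fixed $u\ge1$, minimizing a linear function over $L^u_{P,n}$ is NP-hard when $P$ is a claw. Here $m$, $n$ and the objective, written in binary, are the input.*

*Proof.* In the proof above, take $Q=P$ with $m=2d+1$, take $s=d+1$, and let $h$ be the projection onto $d$ coordinates other than $r$. The face that maps onto $C_d$ is defined by an explicit list of polynomially many affine functions, each nonnegative where the previous ones vanish. After multiplication by $2u$, they have polynomially bounded integer coefficients.

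Append to the list any integer objective over $C_d$, pulled back and scaled in the same way. A combination with geometrically decreasing weights of polynomial encoding length minimizes the list lexicographically. It therefore solves unconstrained quadratic 0/1 optimization. $\square$

## 5 The general case

It remains to show that every poset with many tubes has a minor to which Theorem 7 applies effectively.

**Theorem 11.** *Every poset $P$ satisfies $\tau(P)\le m^2\lambda(P)^{52}$.*

Write $\lambda:=\lambda(P)$ and $k:=\lfloor\log\lambda\rfloor$.

**Proposition 12.** *Let $T$ be a tube. At most $\lambda$ ideals of ${\uparrow}T$ contain $T$. Every antichain in ${\uparrow}T\setminus T$, and every antichain in ${\downarrow}T\setminus T$, has at most $k$ elements.*

*Proof.* The minor with $W={\uparrow}T$ and the single block $T$ has a least element, which gives the first claim. By convexity, $T$ is an ideal of $W$. If $A\subseteq W\setminus T$ is an antichain, the sets $T\cup(W\cap{\downarrow}A')$ with $A'\subseteq A$ are distinct ideals of $W$. Hence $2^{|A|}\le\lambda$. The last claim is dual. $\square$

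*Proof of Theorem 11.* A tube $T$ is determined by the connected ideal ${\downarrow}T$ and the connected filter ${\uparrow}T$. By duality, it suffices to show that at most $\lambda^{26}$ connected ideals contain a given minimal element $r$. From now on, $I$ denotes such an ideal. We may assume that $P$ is connected. By Proposition 12, we may also assume that the set $M$ of minimal elements has at least two members.

For $p\in P$, let $\mu(p):=M\cap{\downarrow}p$. For an ideal $J$, let $G_J$ be the graph on $J\cap M$ in which two vertices are adjacent if they have a common upper bound in $J$. The components of $G_J$ correspond to those of $J$. Put $G:=G_P$. Each $\mu(p)$ is a clique of $G$.

*Step 1: the structure of $G$.* If $S\subseteq M$ induces a connected subgraph, then ${\uparrow}S$ is a tube. The neighbors of $S$ outside $S$ form an antichain below this tube, so there are at most $k$ of them. In particular, $k\ge1$.

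Taking for $S$ the non-leaves of a spanning tree shows that the tree has at most $k$ leaves if $|M|\ge3$. In any case it has at most $k+1$. By [4], at most $4k-2$ vertices have degree different from 2. Let $D$ consist of these vertices and $r$, so that $|D|\le4k$.

Each component of $G-D$ is an induced path $s_1,\dots,s_\ell$, joined to $D$ by exactly two edges, one at $s_1$ and one at $s_\ell$. We call these paths *threads*. Adding at most $|D|-1$ threads to $D$ gives a connected set, and every other thread contains a neighbor of this set. Thus there are at most $5k$ threads.

A thread is *long* if $\ell\ge3$. The edges $s_js_{j+1}$ of long threads are called *inner*. An inner edge $e$ lies in no triangle. Hence, if $U_e$ is the set of common upper bounds of its ends, then $\mu(p)=e$ for all $p\in U_e$. The sets $U_e$ are therefore disjoint filters, and elements of different ones are incomparable.

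The *type* of $I$ consists of the set $I\cap M$ and the set of inner edges in $G_I$.

*Step 2: there are at most $\lambda^{18}$ types.* A long thread is *missed* if it is disjoint from $I$, *whole* if all its edges are in $G_I$, and *broken* otherwise. Record $I\cap D$, the intersection of $I$ with each thread that is not long, and the status of each long thread. There are at most $2^{4k}4^{5k}\le\lambda^{14}$ records. Fix one, and an ideal $I$ that has it.

The graph $G_I$ is connected and contains $r$. Its restriction to a broken thread therefore consists of an initial path with $a$ vertices and a final path with $b$ vertices, where $1\le a+b\le\ell$. Each of these paths, if nonempty, is attached to the rest of $G_I$ by exactly one edge. There are at most $\ell(\ell+3)/2\le(\ell-1)^4$ pairs $(a,b)$, so it suffices to prove
$$\prod_{\text{broken threads}}(\ell-1)\le\lambda.\tag{5}$$

Deleting the broken threads from $I\cap M$ leaves a set that is connected in $G$. Orient each broken thread so that $s_1$ has a neighbor in this set, and add these vertices $s_1$ to obtain a connected set $S_0$. Define the block $B_0:={\uparrow}S_0$ and, for each broken thread and $1<j<\ell$, the block ${\uparrow}s_j\setminus{\uparrow}s_{j-1}$. An element $p$ of the latter block has $\mu(p)=\{s_j\}$ or $\mu(p)=\{s_j,s_{j+1}\}$. So the blocks are pairwise disjoint, and each is connected.

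Choose an index $1\le a\le\ell-1$ for every broken thread. The union of $B_0$ and the blocks with $j\le a$ is the filter generated by $S_0$ and the vertices $s_2,\dots,s_a$ of these threads. Different choices give different filters, and none of them splits a block.

Let $W$ be the largest of these filters, and form the minor given by $W$ and the blocks. For $1<j<\ell$, a common upper bound of $s_{j-1}$ and $s_j$ lies in the block of $s_{j-1}$. Hence the class of $B_0$ is a greatest element of the minor. This proves (5).

*Step 3: choosing witnesses for the inner edges.* Fix a type $(S,E)$. Every $I$ of this type contains, for each $e\in E$, a minimal element $p_e$ of $U_e$. Let $n_e$ be the number of minimal elements of $U_e$. For one such $I$ and one such choice, put
$$I':=\Big(I\setminus\bigcup_{e\in E}U_e\Big)\cup\{p_e:e\in E\}.$$
This is an ideal with $G_{I'}=G_I$, so it is a tube. The other minimal elements of the sets $U_e$, $e\in E$, form an antichain in ${\uparrow}I'\setminus I'$. Hence $\sum_e(n_e-1)\le k$, and the number of tuples $(p_e)$ is
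$$\prod_e n_e\le2^{\sum_e(n_e-1)}\le\lambda.$$

*Step 4: finding a connected ideal inside $I$.* Fix the type and the tuple, and let $I$ be any ideal consistent with them. Start with the ideal $J:=S\cup\bigcup_{e\in E}{\downarrow}p_e\subseteq I$. Every component of $J$ contains a vertex of $D$ or an end of a thread, so $J$ has at most $14k$ components.

We enlarge $J$ by asking membership questions about $I$, and we keep a list of rejected elements, initially empty. Call $p$ a *candidate* if $\mu(p)\subseteq S$, the set $\mu(p)$ meets at least two components of $J$, and $p$ is not above or equal to a rejected element. While $J$ is disconnected, $I$ contains a candidate, because $G_I$ is connected. Choose a minimal candidate $p$ by a fixed rule and ask whether $p\in I$. If so, replace $J$ by $J\cup{\downarrow}p$. Otherwise, reject $p$.

Each positive answer decreases the number of components, so there are at most $14k$ positive answers.

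The set of candidates only shrinks during the process. A rejected element is not above an earlier one, by the definition of a candidate. It is not below an earlier one either, since it was already a candidate when the earlier one was chosen as minimal. The rejected elements thus form an antichain in ${\uparrow}I\setminus I$, and there are at most $k$ negative answers.

No complete sequence of answers is a proper prefix of another. Padding the sequences to exactly $14k$ positive and $k$ negative answers is therefore injective, and their number is at most
$$\binom{15k}k\le41^k\le\lambda^6.$$

The answers determine the final ideal $J$. It is connected and satisfies $J\subseteq I\subseteq{\uparrow}J$. By Proposition 12, at most $\lambda$ possibilities remain for $I$. Altogether there are at most $\lambda^{18}\cdot\lambda\cdot\lambda^6\cdot\lambda=\lambda^{26}$ ideals $I$. $\square$

Combining Theorems 7 and 11 gives the lower bound for all posets.

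**Theorem 13.** *For every poset $P$ with $m\ge2$ elements, every $u\ge1$ and every $n\ge2m^3$,*
$$\operatorname{xc}(L^u_{P,n})\ge\tau(P)^{1/131}.$$

*Proof.* Put $X:=\operatorname{xc}(L^u_{P,n})$. The first $\lceil\log m\rceil$ columns can order all rows strictly, leaving the other entries free. Hence
$$X\ge\dim\operatorname{conv}(L^u_{P,n})\ge m(n-\lceil\log m\rceil)\ge m^4.$$
Since $1/\log1.5<7/4$ and $2m^2\le m^3\le X^{3/4}$, Theorem 7 gives $\lambda(P)\le2m^2X^{7/4}\le X^{5/2}$. By Theorem 11, $\tau(P)\le m^2X^{130}\le X^{131}$. $\square$

**Remark 14.** *The recent preprint [14, Main Theorem 4] gives, for all large $d$, a graph on $d$ vertices whose stable set polytope requires semidefinite formulations of size $2^{\Omega(d)}$. This polytope is a projection of a face of $\operatorname{conv}(C_d)$. Also, the size of a semidefinite formulation is at least the square root of the dimension. Using that result in place of [9], the proof of Theorem 13 shows that semidefinite formulations of $\operatorname{conv}(L^u_{P,n})$ have size $\tau(P)^{\Omega(1)}$ for $n\ge2m^3$.*
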